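# Exact Limits of the Mean–Upper-Tail Trade-Off in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit policy that targets upper-tail performance can have linear mean regret, and conversely. Du and Xu (2026) quantify this conflict by the worst-case regret over a path of Gaussian utilities, and compare two policies up to an $O(\log n)$ remainder. We determine what any policy can achieve under their criterion. On almost every Gaussian instance, the optimum is $\rho n+(\lambda_1+o(1))\log n$, and we identify both constants. The difficulty is that the optimal mixture of arms can depend on arms that may be pulled only $O(\log n)$ times, while its weights must be matched to within $o(\log n/n)$. Our policy draws one arm with a Bernoulli factory, verifies only that arm, and commits to it. The constant $\lambda_1$ can be an arbitrarily small fraction of the Graves–Lai constant, which binds every consistent policy whose allocation concentrates. We obtain the exact frontier between these two extremes. Finally, when Gaussianity is replaced by the local density assumption of Du and Xu, the optimal remainder has order exactly $\sqrt n$.

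## 1 Introduction

The limits of stochastic bandit learning are well understood when each arm has a single value. A policy that performs well on all instances must collect enough evidence to exclude every instance with a different optimum. The cheapest way to collect it determines the coefficient of $\log n$ in the regret (Lai and Robbins, 1985; Burnetas and Katehakis, 1996; Graves and Lai, 1997).

Du and Xu (2026) give each arm a second value, the upper endpoint of a central prediction interval. Their policy ACP-UCB1 has logarithmic regret for this value under local density conditions. For Gaussian arms, they join the two values by the utilities $\mu_j+\kappa\sigma_j$ and consider the largest regret along this path. They decide whether ACP-UCB1 or mean-based UCB has the smaller linear coefficient, with an $O(\log n)$ remainder. We ask how small the coefficient can be, and which remainder can accompany it.

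The first question is a linear program whose solution generally mixes two arms. Closely related benchmarks have been studied before. Shang, Shao and Qian (2020) minimize the largest of several regrets, each measured against its own best arm. They show that the worst-case excess has order $n^{2/3}$, up to logarithms. Manupriya et al. (2025) obtain polynomial bounds for related fairness guarantees. Burnetas, Kanavetas and Katehakis (2017) find an exact logarithmic constant for a mixed optimum, but in their model known costs determine the weights on each pair of arms.

Here the weights are unknown. They depend on the best mean and the best upper quantile, which may belong to arms outside the mixture. A logarithmic remainder permits only $O(\log n)$ pulls of those arms, so the weights can be estimated only to accuracy about $1/\sqrt{\log n}$. An error in the expected weights, however, is multiplied by $n$.

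We therefore sample from the weights without estimating them. This is the purpose of a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005), a tool that Dughmi et al. (2017) used to remove sampling error in mechanism design. Sampling also changes what must be verified. A policy that commits to one arm only needs evidence that this arm belongs to the optimal mixture. Alternatives that depend on the chosen answer appear in pure exploration (Degenne and Koolen, 2019), where the learner may select the cheapest correct answer. Here each answer must be selected with a prescribed, unknown probability.

We make three contributions. First, we prove a lower bound on the logarithmic remainder as a function of how much the allocation may vary between runs. Second, we construct policies that attain every point of this bound. To our knowledge, no logarithmic remainder above the optimal linear term was known for this criterion. Third, we show that the optimal remainder becomes $\sqrt n$ under local density assumptions alone. All results are instance-wise, so they do not conflict with the worst-case rate above.

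## 2 Problem Formulation

This section defines the criterion, the optimal mixture, and the constants that appear in the results.

### 2.1 Stochastic Bandit Model

There are $K\ge2$ independent arms with i.i.d. rewards. A policy may randomize and, like ACP-UCB1, may know the horizon $n$. Let $T(n)=(T_1(n),\dots,T_K(n))$ be the pull counts.

Fix $\alpha\in(0,1)$, and set $\tau=1-\alpha/2$ and $a=\Phi^{-1}(\tau)$. Arm $j$ has mean $\mu_j$ and $\tau$-quantile $u_j$. We write $\sigma_j=(u_j-\mu_j)/a$, which is the standard deviation of a Gaussian arm. Except in Theorem 3, the arms are Gaussian with unknown parameters $\theta_j=(\mu_j,\sigma_j)$. Their Kullback–Leibler divergence is denoted $\mathrm{KL}(\theta_j,\theta_j')$.

### 2.2 Worst-Case Regret Along the Utility Path

For $\kappa\in[0,a]$, let
$$v_j(\kappa)=\mu_j+\kappa\sigma_j,\qquad v_\star(\kappa)=\max_jv_j(\kappa),\qquad D_j(\kappa)=v_\star(\kappa)-v_j(\kappa).$$
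The endpoints $\kappa=0$ and $\kappa=a$ give the mean and upper-tail objectives. Define
$$W_n=\sup_{\kappa\in[0,a]}\mathbb E\sum_jD_j(\kappa)T_j(n),\qquad \widetilde W_n=\mathbb E\sup_{\kappa\in[0,a]}\sum_jD_j(\kappa)T_j(n).$$
The criterion of Du and Xu is $W_n$. Its run-by-run version $\widetilde W_n\ge W_n$ also penalizes variation in the allocation.

### 2.3 The Optimal Mixture

Set
$$\bar\sigma=\frac{v_\star(a)-v_\star(0)}a,\qquad \rho=\max_{\kappa\in[0,a]}\{v_\star(0)+\kappa\bar\sigma-v_\star(\kappa)\}.$$
Thus $\rho$ is the largest gap between the convex function $v_\star$ and its chord.

Call an instance *regular* if the mean-optimal arm $M$ and the upper-tail-optimal arm $A$ are unique and one of the following holds.

* **Common optimizer.** We have $M=A$. Then put $S=\{A\}$, let $w$ be the unit vector $e_A$, and set $\gamma(z)=\max_{\kappa\in\{0,a\}}\sum_jz_jD_j(\kappa)$.
* **Objective mismatch.** We have $M\ne A$, and at some $\kappa^*\in(0,a)$ exactly two arms $B,C$ attain $v_\star$, with $\sigma_B<\bar\sigma<\sigma_C$. Then put $S=\{B,C\}$ and $\gamma(z)=\sum_jz_jD_j(\kappa^*)$. Let $w$ be the probability vector on $S$ with
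$$w_C=\frac{\bar\sigma-\sigma_B}{\sigma_C-\sigma_B}.\tag{1}$$

The set $\Theta$ of regular Gaussian instances is open. On it, $S$ is locally constant and $w$ is smooth. Its complement is Lebesgue-null, since irregularity requires a tie at an endpoint, two equal slopes, three concurrent lines, or $M\ne A$ with some $\sigma_j=\bar\sigma$.

For $z\in\mathbb R^K$, define
$$\Gamma(z)=\max_{\kappa\in\{0,a\}}\sum_jz_j\,(D_j(\kappa)-\rho),\qquad \omega=\sum_{i\in S}w_i\Gamma(e_i).$$
The function $\Gamma$ is convex and positively homogeneous.

**Proposition 1.** *On every regular instance, Gaussian or not,*
$$W_n=\rho n+\Gamma(\mathbb ET(n)),\qquad \widetilde W_n=\rho n+\mathbb E\Gamma(T(n)),$$
*and $\Gamma(z+tw)=\Gamma(z)$ for all $z\in\mathbb R^K$ and $t\in\mathbb R$. If $z\ge0$, then*
$$\Gamma(z)\ge\gamma(z)\ge0,\qquad \big\|z-\|z\|_1w\big\|_1\le c\,\Gamma(z),\tag{2}$$
*where $c$ is locally bounded as a function of $(\mu_j,\sigma_j)_{j\le K}$.*

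The proof is in Appendix A.1. In particular, $W_n\ge\rho n$ for every policy.

If $W_n=\rho n+o(n)$, then $\mathbb ET(n)/n\to w$. Since $\Gamma(z)\le\sum_jz_j\Gamma(e_j)$ for $z\geq0$, this gives
$$\rho n\le\widetilde W_n\le(\rho+\omega)n+o(n).\tag{3}$$
The lower end is attained to first order exactly when the allocation *concentrates*, meaning that $T(n)/n\to w$ in probability.

### 2.4 Verification Costs

For $\theta\in\Theta$ and a nonempty $Q\subseteq S(\theta)$, let
$$\mathrm{Alt}_Q(\theta)=\{\theta'\in\Theta:\ \theta_i'=\theta_i\text{ for all }i\in S(\theta),\ \ Q\not\subseteq S(\theta')\}.$$
The cost of verifying the arms in $Q$ is
$$c_Q(\theta)=\inf\Big\{\gamma(\eta):\ \eta\in[0,\infty)^K,\ \ \sum_j\eta_j\mathrm{KL}(\theta_j,\theta_j')\ge1\ \text{ for all }\theta'\in\mathrm{Alt}_Q(\theta)\Big\}.\tag{4}$$
This is finite because $\mathrm{Alt}_Q(\theta)$ avoids a neighborhood of $\theta$. The coordinates of $\eta$ in $S$ affect neither the cost nor the constraints. We have $c_Q\le c_S$, and $c_S$ is the usual Graves–Lai constant.

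For $q\in[0,1]$, define
$$\lambda_q(\theta)=q\sum_{i\in S}w_i\,c_{\{i\}}(\theta)+(1-q)\,c_S(\theta).\tag{5}$$

## 3 Methodology

We first build a policy for a compact set $\Theta_0\subset\Theta$ and a tolerance $\varepsilon>0$. It combines an exact sampler (Section 3.1) with local tests (Section 3.2). The final policy enlarges $\Theta_0$ and decreases $\varepsilon$ slowly with the horizon, so it needs no knowledge of the instance.

### 3.1 Exact Arm Sampler

**Lemma 1.** *For every $\delta>0$, there is a procedure that pulls arms and returns an arm $J$ with*
$$\mathbb P_\theta(J=i)=\frac{w_i(\theta)+\delta\,\mathbf 1\{i\notin S(\theta)\}}{1+\delta\,(K-|S(\theta)|)}\qquad\text{for all }\theta\in\Theta_0.$$
*Its expected number of pulls is a finite constant independent of $\theta$.*

The sampler sometimes returns a wrong arm. Conditionally on $J\in S$, however, the law of $J$ is exactly $w$. Rejecting wrong arms with fresh data therefore recovers the optimal weights.

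The proof, in Appendix A.2, assembles known ideas: corrected Bernstein polynomials (Holtz, Nazarov and Peres, 2011), reverse martingales (Łatuszyński et al., 2011), and randomized telescoping (Rhee and Glynn, 2015).

### 3.2 Local Verification Designs

**Lemma 2.** *For each $\zeta\in\Theta_0$, there are $r_\zeta,L_\zeta>0$ and vectors $\eta^{\zeta,Q}\in(0,\infty)^K$, indexed by the nonempty $Q\subseteq S(\zeta)$, with $\|\eta^{\zeta,Q}\|_1=L_\zeta$. Whenever $\|\vartheta-\zeta\|\le r_\zeta$, they satisfy:*

*(i) $\vartheta\in\Theta$ and $S(\vartheta)=S(\zeta)$;*

*(ii) $\Gamma_\vartheta(\eta^{\zeta,Q})\le c_Q(\vartheta)+\varepsilon$;*

*(iii) $\sum_j\eta_j^{\zeta,Q}\,[\mathrm{KL}(\vartheta_j,\theta_j')-\mathrm{KL}(\vartheta_j,\zeta_j)]\ge1$ for every $\theta'\in\Theta_0$ with $Q\not\subseteq S(\theta')$.*

The proof is in Appendix A.3. Fix a finite set $\mathcal Z\subset\Theta_0$ such that the balls of radius $r_\zeta/4$ around its points cover $\Theta_0$.

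### 3.3 Arm Selection Rule

The policy *Draw-and-Verify* has a parameter $q\in[0,1]$ and constants $L,m_*,\delta$, which are chosen in Appendix A.5. Every step uses fresh pulls. Within a step, $\hat\theta$ denotes the maximum likelihood estimate from that step's pulls.

1. **Pilot.** Pull each arm $\lceil\sqrt{\log n}\,\rceil+1$ times. Choose $\zeta\in\mathcal Z$ minimizing $\|\hat\theta-\zeta\|/r_\zeta$.
2. **Draw.** Set $m=1$ with probability $q$, and $m=m_*$ otherwise. Call the sampler $m$ times to obtain a list $J_1,\dots,J_m$. Let $Q$ be the set of its entries.
3. **Verify.** If $Q\subseteq S(\zeta)$, pull each arm $j$ exactly $\lceil\eta_j^{\zeta,Q}\log n\rceil$ times, and accept if $\|\hat\theta-\zeta\|\le r_\zeta$. In all other cases, reject.
4. **Repair.** After a rejection, pull each arm $\lceil L\log n\rceil$ times. Let $\hat S$ be the support $S(\vartheta)$ of a point $\vartheta\in\Theta_0$ nearest to $\hat\theta$. Redraw each list entry outside $\hat S$ until it lies in $\hat S$.
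5. **Commit.** In each remaining round, pull a uniformly random entry of the list.

Execution stops after $n$ pulls. When $q=1$, the policy commits to a single arm, even if the optimum is a mixture.

## 4 Theoretical Analysis

We now state matching bounds for Gaussian rewards, then remove the Gaussian assumption, and finally compare with the policies of Du and Xu.

### 4.1 Main Regret Guarantees

Call a policy *consistent* if $W_n-\rho n=o(n^\beta)$ for every $\beta>0$ and every $\theta\in\Theta$.

**Theorem 1 (lower bound).** *Let $\theta\in\Theta$ and $q\in[0,1]$. If a consistent policy satisfies $\widetilde W_n\le(\rho+q\omega)n+o(n)$ at $\theta$, then*
$$\liminf_{n\to\infty}\frac{W_n-\rho n}{\log n}\ge\lambda_q(\theta).$$
*In particular, by (3), every consistent policy obeys this bound with $q=1$.*

**Theorem 2 (attainment).** *For each $q\in[0,1]$, there is a policy such that, for every $\theta\in\Theta$,*
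$$W_n=\rho n+(\lambda_q(\theta)+o(1))\log n,\qquad \widetilde W_n\le(\rho+q\omega)n+o(n).$$

Appendices A.4 and A.5 contain the proofs.

The optimal constant is therefore $\lambda_1=\sum_iw_ic_{\{i\}}$. The Graves–Lai constant $\lambda_0=c_S$ is optimal among policies whose allocation concentrates, and the frontier between the two is a line segment. When $\lambda_1<\lambda_0$, every optimal policy has $\limsup\widetilde W_n/n=\rho+\omega$, the largest value that (3) allows.

### 4.2 Rewards With Local Density Regularity

The logarithmic guarantee for ACP-UCB1 needs no parametric model. The next result shows that Theorem 2 has no such extension, and gives the rate that replaces it.

**Theorem 3.** *Consider regular instances in which each arm has a finite fourth moment and a density bounded away from zero near $u_j$.*

*(a) There is a policy with $W_n=\rho n+O(\sqrt n)$ on every such instance.*

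*(b) Let $K=4$, $\delta>0$, and $0<r_n=o(\sqrt n)$. For every policy, there is a fixed such instance on which*
$$\limsup_{n\to\infty}\frac{W_n-\rho n}{r_n}=\infty.$$
*Three of its arms are Gaussian. The fourth has a continuous positive density within a factor $1\pm\delta$ of a Gaussian density.*

The proof is in Appendix A.6. Since the densities in (b) are continuous and positive, they satisfy Assumption 1 of Du and Xu for small enough radii.

### 4.3 Comparison With ACP-UCB1 and Mean-Based UCB

#### 4.3.1 Metric Trade-Off

Du and Xu treat the case $M\neq A$ with $v_\star=\max\{v_M,v_A\}$. Write $\delta_\mu=\mu_M-\mu_A$ and $\delta_\sigma=\sigma_A-\sigma_M$. Their linear coefficients are $\delta_\mu$ for ACP-UCB1 and $a\delta_\sigma-\delta_\mu$ for mean-based UCB. The optimum is
$$\rho=\frac{\delta_\mu\,(a\delta_\sigma-\delta_\mu)}{a\delta_\sigma}.$$
It is below both, by a factor of two at their threshold $2\delta_\mu=a\delta_\sigma$. On regular instances, Theorem 2 attains it without increasing the order of their remainder. For $K=2$, the sets $\mathrm{Alt}_Q$ are empty and the remainder is $o(\log n)$.

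#### 4.3.2 Logarithmic Constants Comparison

Let $K=2$, with arm 1 uniquely optimal for both objectives. Theorem 2 gives $\mathbb ET_2(n)\sim(\log n)/\mathcal K$, where
$$\mathcal K=\inf\{\mathrm{KL}(\theta_2,(\mu',\sigma')):\ \mu'>\mu_1,\ \ \mu'+a\sigma'>\mu_1+a\sigma_1\}.$$
The Burnetas–Katehakis lower bound for either objective has the same form with one constraint removed. Our policy thus pulls the inferior arm asymptotically no more often than any policy that is consistent on the Gaussian model for one of the objectives.

## 5 Examples

The following examples are computed analytically.

### 5.1 The Instance of Du and Xu

Their first experiment uses $N(0.10,0.05^2)$, $N(0,0.15^2)$ and $N(0.04,0.08^2)$, with $\alpha=0.1$. The instance is regular, with $\kappa^*=1$. The linear coefficients are $0.100$ for ACP-UCB1 and about $0.064$ for mean-based UCB, whereas $\rho\approx0.039$.

### 5.2 An Unbounded Gain in the Linear Coefficient

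For $0<h<1/3$, take four Gaussian arms with the following pairs $(\mu_j,u_j)$:
$$M:(0,1),\qquad A:(-1,2),\qquad B:(-h,\,2-2h),\qquad C:(-2h,\,2-h).$$
Then $\kappa^*=a/2$, $S=\{B,C\}$ and $\rho=3h/2$. A policy concentrating on $A$ or $M$ has coefficient $1$. By (1), the weights depend on $u_A-\mu_M$, although neither arm belongs to the mixture.

### 5.3 An Unbounded Gain Over the Graves–Lai Constant

Fix $t\in(0,1)$ and $\sigma_3\in(1,2-t)$, and take
$$\theta_1=(at,1),\qquad\theta_2=(0,2),\qquad\theta_3=(at(2-\sigma_3)-h,\ \sigma_3).$$
For small $h>0$, we have $\bar\sigma=2-t$, $\kappa^*=at$, $S=\{1,2\}$, $w_1=t$ and $\gamma(\eta)=h\eta_3$.

Replacing $h$ by $-h$ changes the support to $\{2,3\}$, at divergence $2h^2/\sigma_3^2$. Hence $c_S\ge\sigma_3^2/(2h)$.

In a fixed neighborhood of the instance with $h=0$, we have $M\ne A$, and only arm 2 has $\sigma_j>\bar\sigma$. Arm 2 therefore belongs to the support of every regular instance there, which gives $c_{\{2\}}=O(h)$. It follows that
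$$\limsup_{h\downarrow0}\ \lambda_1/\lambda_0\le t,$$
and $t$ can be arbitrarily small.

## 6 Conclusion

We have determined the linear and logarithmic terms of the worst-case regret between the mean and upper-tail objectives. The optimal policy randomizes once and verifies only the arm it has drawn. Requiring a more stable allocation raises the logarithmic constant along an exact linear frontier. Under local density regularity alone, the optimal remainder is $\sqrt n$.

The results concern regular instances and a known horizon. Theorem 2 gives no rate for its $o(1)$ term, and we make no claim that its policy is practical. An efficient anytime version remains open.

## A Technical Appendices

### A.1 Proof of Proposition 1

Each $D_j$ is convex, so the suprema defining $W_n$ and $\widetilde W_n$ are attained at endpoints. This gives the two identities.

If $M=A$, then $\rho=0$, $D_A\equiv0$ and $\Gamma=\gamma$. All other gaps are positive, and the claims follow.

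Suppose $M\ne A$. The concave function defining $\rho$ has one-sided derivatives $\bar\sigma-\sigma_B>0$ and $\bar\sigma-\sigma_C<0$ at $\kappa^*$, so it is maximized there. The affine function $v_\star(0)+\kappa\bar\sigma-v_j(\kappa)$ equals $D_j(\kappa)$ at both endpoints, and equals $\rho+D_j(\kappa^*)$ at $\kappa^*$. Its slope is $\bar\sigma-\sigma_j$. Therefore
$$\Gamma(z)=\gamma(z)+\max\{(a-\kappa^*)b(z),\,-\kappa^*b(z)\},\qquad b(z)=\sum_jz_j(\bar\sigma-\sigma_j).\tag{6}$$
Since $\gamma(w)=b(w)=0$, adding a multiple of $w$ leaves $\Gamma$ unchanged.

For $z\ge0$, equation (6) gives $\Gamma(z)\ge\gamma(z)\ge0$. It also bounds both $\sum_{j\notin S}z_j$ and $|b(z)|$ by a multiple of $\Gamma(z)$. The vector $y=z-\|z\|_1w$ satisfies $\sum_jy_j=0$ and $b(y)=b(z)$. Since $\sigma_B\ne\sigma_C$, solving these equations for $y_B,y_C$ proves (2). ∎

Equation (6) also gives, in the mismatch case,
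$$\omega=a\,w_B(\bar\sigma-\sigma_B)=a\,w_C(\sigma_C-\bar\sigma)>0.\tag{7}$$

### A.2 Proof of Lemma 1

**Reduction to coins.** Separate pulls of arm $j$ provide independent coins $\mathbf 1\{Y_j\le0\}$ and $\mathbf 1\{Y_j\le1\}$. The map from $\theta$ to their $2K$ biases $p$ is a diffeomorphism onto an open subset of $(0,1)^{2K}$.

The target law is positive and smooth in $p$ on $p(\Theta)$. Blend it with the uniform law, using a smooth cutoff that equals one on $p(\Theta_0)$ and has compact support in $p(\Theta)$. This gives a smooth map $g$ from $[0,1]^{2K}$ to probability vectors, with all coordinates bounded away from zero. It suffices to sample from $g(p)$.

**Corrected estimates.** Let $\hat p_m$ be the frequencies in the first $m$ flips of each coin. Define
$$H(x)=\frac12\sum_kx_k(1-x_k)\,\partial_k^2g(x),\qquad g_m=g-\frac Hm,$$
$$d_m=g_{2m}(\hat p_{2m})-\mathbb E[g_m(\hat p_m)\mid\hat p_{2m}].$$
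The coordinates of $g_m$ sum to one, and those of $d_m$ sum to zero.

Given $\hat p_{2m}=x$, the coordinates of $\hat p_m$ are independent scaled hypergeometric variables. Their law does not involve $p$, so $d_m$ is observable. They have means $x_k$ and variances $x_k(1-x_k)/(2m-1)$. Hoeffding's (1963) tail bound $2e^{-2mt^2}$ for sampling without replacement shows that their third absolute central moments are $O(m^{-3/2})$. Taylor's theorem gives, uniformly in $x$,
$$\mathbb E[g_m(\hat p_m)\mid\hat p_{2m}=x]=g(x)+\frac{H(x)}{2m-1}-\frac{H(x)}m+O(m^{-3/2})=g_{2m}(x)+O(m^{-3/2}).$$
Thus $\|d_m\|_\infty\le c\,m^{-3/2}$ surely.

**Randomized level.** Independently draw $\ell\ge0$ with probability $\pi_\ell=(1-2^{-3/2})2^{-3\ell/2}$, and set
$$V=g_{m_0}(\hat p_{m_0})+d_{2^\ell m_0}/\pi_\ell.$$
The second term has sup norm at most $2c\,m_0^{-3/2}$. For large $m_0$, the vector $V$ is therefore always a probability vector. Draw $J$ from it. By telescoping,
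$$\mathbb EV=\lim_{m\to\infty}\mathbb Eg_m(\hat p_m)=g(p).$$
The expected number of pulls is $2K\sum_\ell\pi_\ell2^{\ell+1}m_0<\infty$. ∎

### A.3 Proof of Lemma 2

**Lower semicontinuity of $c_Q$.** Let $\theta^k\to\zeta$, with $c_Q(\theta^k)$ tending to a finite limit. Take feasible vectors $\eta^k$, supported outside $S$, whose costs are within $1/k$ of optimal. They are bounded, so a subsequence converges to some $\eta$.

Given $\theta'\in\mathrm{Alt}_Q(\zeta)$, replace its coordinates in $S(\zeta)$ by those of $\theta^k$. For large $k$, the result lies in $\mathrm{Alt}_Q(\theta^k)$, because $\Theta$ is open and $S$ is locally constant. Passing to the limit in these constraints shows that $\eta$ is feasible at $\zeta$. Hence $c_Q(\zeta)\le\lim_kc_Q(\theta^k)$.

**Construction.** Slightly enlarge a nearly optimal solution of (4). This gives $\eta\in(0,\infty)^K$ that satisfies every constraint strictly and has $\gamma_\zeta(\eta)<c_Q(\zeta)+\varepsilon$. In the mismatch case, increase $\eta_B$ or $\eta_C$ until $b(\eta)=0$. In both cases, we then have $\Gamma_\zeta(\eta)=\gamma_\zeta(\eta)$.

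The set $\{\theta'\in\Theta_0:Q\not\subseteq S(\theta')\}$ is compact. It is covered by the increasing family of open sets
$$\Big\{\theta':\ \sum_j(\eta_j+t\,w_j(\zeta))\,\mathrm{KL}(\zeta_j,\theta_j')>1\Big\},\qquad t\ge0.$$
Indeed, if $\theta'$ agrees with $\zeta$ on $S(\zeta)$, then $t=0$ works. Otherwise a large $t$ works. By compactness, all sufficiently large $t$ work for the whole set.

Put $\eta^{\zeta,Q}=\eta+t_Qw(\zeta)$, choosing the $t_Q$ large and such that these vectors have a common sum. By Proposition 1, this does not change $\Gamma_\zeta$. Now (ii) and (iii) hold strictly at $\vartheta=\zeta$. Lower semicontinuity extends (ii) to a neighborhood, and continuity and compactness extend (iii). Shrinking the neighborhood gives (i). ∎

### A.4 Proof of Theorem 1

Work along a subsequence attaining the lower limit, which we may assume is finite. Write $T=T(n)$. By (2), $\mathbb ET_j=O(\log n)$ for $j\notin S$. Define
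$$Q_n=\{i\in S:\ T_i\ge n/\log n\}.$$
Markov's inequality gives $\mathbb P(Q_n=\emptyset)\to0$. Pass to a further subsequence along which, for all nonempty $Q\subseteq S$ and $j\notin S$,
$$\mathbb P(Q_n=Q)\to p_Q,\qquad \frac{\mathbb E[T_j\mathbf 1\{Q_n=Q\}]}{\log n}\to y_j^Q.$$
Set $y_j^Q=0$ for $j\in S$. Note that $\sum_Qp_Q=1$.

**Step 1: the cost of each outcome.** Fix $\theta'\in\mathrm{Alt}_Q(\theta)$, an arm $i\in Q\setminus S(\theta')$, and $\beta\in(0,1/2)$. Let $\mathcal L_n$ be the log-likelihood ratio of $\theta$ to $\theta'$, and put $I_n=\sum_jT_j\mathrm{KL}(\theta_j,\theta_j')$.

Under $\theta$, the difference $\mathcal L_n-I_n$ is a sum of martingale differences to which only arms outside $S$ contribute. Its variance is $O(\log n)$, so $\mathbb P_\theta(\mathcal L_n-I_n>\beta\log n)\to0$.

A change of measure gives
$$\mathbb P_\theta\big(Q_n=Q,\ \mathcal L_n\le(1-\beta)\log n\big)\le n^{1-\beta}\,\mathbb P_{\theta'}(T_i\ge n/\log n)\le n^{-\beta}\log n\ \mathbb E_{\theta'}T_i.$$
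This tends to zero, by consistency and (2) at $\theta'$. Consequently,
$$\mathbb P_\theta\big(Q_n=Q,\ I_n\le(1-2\beta)\log n\big)\to0.$$
Taking the expectation of $I_n$ on $\{Q_n=Q\}$ and letting $\beta\downarrow0$ yields $\sum_jy_j^Q\mathrm{KL}(\theta_j,\theta_j')\ge p_Q$.

Since $\theta'$ was arbitrary, $\gamma(y^Q)\ge p_Qc_Q$. The function $\gamma$ is monotone. It is linear in the mismatch case, and in the other case there is only one set $Q$. Hence
$$\lim\frac{W_n-\rho n}{\log n}\ge\gamma\Big(\sum_Qy^Q\Big)\ge\sum_Qp_Qc_Q.\tag{8}$$
If $M=A$, this completes the proof.

**Step 2: the frequency of single-arm outcomes.** Suppose $M\ne A$, and let $Z=b(T)/n$. Since $\mathbb ET/n\to w$, we have $\mathbb EZ\to0$. By (6) and the hypothesis on $\widetilde W_n$,
$$q\omega+o(1)\ge(a-\kappa^*)\,\mathbb EZ_++\kappa^*\,\mathbb EZ_-=a\,\mathbb EZ_++o(1).$$
On $\{Q_n=\{B\}\}$, we have $Z=\bar\sigma-\sigma_B+o_{\mathbb P}(1)$. Thus $q\omega\ge a\,p_{\{B\}}(\bar\sigma-\sigma_B)$, and (7) gives $p_{\{B\}}\le qw_B$. The same argument with $Z_-$ gives $p_{\{C\}}\le qw_C$.

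Finally, since $c_{\{i\}}\le c_S$,
$$\sum_Qp_Qc_Q=c_S-\sum_{i\in S}p_{\{i\}}(c_S-c_{\{i\}})\ge c_S-q\sum_{i\in S}w_i(c_S-c_{\{i\}})=\lambda_q.$$
Together with (8), this proves the theorem. ∎

### A.5 Proof of Theorem 2

Fix $\Theta_0$ and $\varepsilon$. In Steps 1–4 below, all estimates are uniform over the true parameter $\theta\in\Theta_0$.

**Constants.** Let $\Lambda$ be an $\ell_1$-Lipschitz constant of $\Gamma_\theta$ valid for all $\theta\in\Theta_0$. Choose $m_*$ with $\Lambda/\sqrt{m_*}\le\varepsilon$.

The level sets of $S$ in $\Theta_0$ are disjoint compact sets. Gaussian sample means and variances have exponential tails, uniformly on $\Theta_0$. We can therefore choose $L$ so that the repair finds $\hat S=S$ with probability $1-O(1/n)$.

Put $\bar L=\max_{\zeta\in\mathcal Z}L_\zeta+KL+1$. Last, choose $\delta$ with $4\Lambda\bar Lm_*K\delta\le\varepsilon$.

For the analysis, run the first four stages of the policy to completion, ignoring the horizon. Let $U$ be their vector of pull counts, let $N=\|U\|_1$, and let $V$ be the empirical distribution of the final list.

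**Step 1: the final list has the correct law.** Give each list position its own infinite i.i.d. sequence of sampler calls. The *ideal list* takes, in each position, the first output that lies in $S$. Given $m$, its entries are i.i.d. with law $w$, independently of the pilot. Let $V^\circ$ be its empirical distribution and $Q^\circ$ its set of entries.

The final list differs from the ideal list only if the repair errs, or if verification accepts a set $Q\not\subseteq S$. To bound the second event, condition on $\zeta$ and such a $Q$. Gaussian log-likelihood ratios are quadratic in the observations. The log-likelihood ratio of $\zeta$ to $\theta$ on the verification sample therefore equals
$$\sum_j\lceil\eta_j^{\zeta,Q}\log n\rceil\,\big[\mathrm{KL}(\hat\theta_j,\theta_j)-\mathrm{KL}(\hat\theta_j,\zeta_j)\big].$$
On acceptance, the brackets are bounded, and Lemma 2(iii) shows that this sum is at least $\log n-O(1)$. Acceptance thus has probability $O(1/n)$ under $\theta$. Hence
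$$\mathbb P(V\ne V^\circ)=O(1/n),\qquad\mathbb EV=w+O(1/n).\tag{9}$$

**Step 2: the horizon.** Let $N_s$ count the pulls made by the sampler. Each redraw succeeds with probability bounded away from zero, so Wald's identity gives $\mathbb EN_s=O(1)$. For large $n$, we surely have $N-N_s\le\bar L\log n\le n$.

If $N\le n$, the conditional mean of $T(n)$ is $U+(n-N)V$. If $N>n$, then $T(n)$ differs from this expression by at most $2(N-n)\le2N_s$ in $\ell_1$. With (9), we obtain
$$\mathbb ET(n)=nw+\mathbb E[U-NV]+O(1).\tag{10}$$

**Step 3: the exploration cost.** Let $G=\{\|\theta-\zeta\|\le r_\zeta/2\}$. This event holds whenever the pilot error is at most $\min_{\zeta'\in\mathcal Z}r_{\zeta'}/8$, so $\mathbb P(G)\to1$. On $G$, we have $S(\zeta)=S$. Define
$$Y=\mathbf 1_G\,\big(\eta^{\zeta,Q^\circ}-L_\zeta V^\circ\big).$$

Let $G'$ be the event that $G$ holds, all initial draws lie in $S$, and verification accepts. Every coordinate of every design is positive, so the verification estimate converges to $\theta$ in probability. Thus $\mathbb P(G')\ge1-m_*K\delta-o(1)$.

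On $G'$, the vector $U-NV-Y\log n$ has $\ell_1$ norm at most $2N_s+O(\sqrt{\log n})$. Elsewhere, its norm is at most $2N_s+4\bar L\log n$. By (10), Proposition 1 and the choice of $\delta$,
$$W_n-\rho n\le\big(\Gamma(\mathbb EY)+\varepsilon+o(1)\big)\log n.$$

By independence, $\mathbb E[\mathbf 1_GL_\zeta V^\circ]$ is a multiple of $w$, so it does not affect $\Gamma$. Convexity and Lemma 2(ii) now give
$$\Gamma(\mathbb EY)=\Gamma\big(\mathbb E[\mathbf 1_G\,\eta^{\zeta,Q^\circ}]\big)\le\mathbb E\,c_{Q^\circ}(\theta)+\varepsilon\le\lambda_q(\theta)+\varepsilon.$$
For the last inequality, $Q^\circ=\{i\}$ with probability $w_i$ when $m=1$, and $c_{Q^\circ}\le c_S$ always.

**Step 4: the run-by-run criterion.** Since $\mathbb EN=O(\log n)$, equation (9) and the law of large numbers give $\mathbb E\|T(n)/n-V^\circ\|_1\to0$.

Given $m=1$, the mean of $\Gamma(V^\circ)$ is $\omega$. Given $m=m_*$, the mean of $\|V^\circ-w\|_1$ is at most $1/\sqrt{m_*}$, because $|S|\le2$. Since $\Gamma(w)=0$, it follows that
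$$\widetilde W_n\le(\rho+q\omega+\varepsilon+o(1))\,n.$$

**Step 5: removing the compact set.** Take increasing compact sets $\Theta_k$ with union $\Theta$. Apply the construction to $\Theta_k$ with $\varepsilon=1/(3k)$. By uniformity, there is $n_k$ such that, for all $n\ge n_k$ and $\theta\in\Theta_k$,
$$W_n\le\rho n+(\lambda_q+1/k)\log n,\qquad\widetilde W_n\le(\rho+q\omega+1/k)\,n.$$
Take the $n_k$ strictly increasing, and use the $k$th policy for horizons in $[n_k,n_{k+1})$. Each $\theta\in\Theta$ eventually belongs to $\Theta_k$, which proves both upper bounds. The policy is therefore consistent, and Theorem 1 supplies the matching lower bound. ∎

### A.6 Proof of Theorem 3

#### A.6.1 Upper Bound

Compute the sample means and empirical $\tau$-quantiles from the first $2^\ell$ rewards of each arm. Let $\hat w_\ell$ be a probability vector minimizing the larger of the two plug-in regrets.

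Suppose the density of arm $j$ is at least $f_{\min}$ within distance $r$ of $u_j$. Then the empirical quantile of $m$ rewards satisfies
$$\mathbb P(|\hat u_j-u_j|>x)\le2e^{-2mx^2f_{\min}^2},\qquad0<x\le r$$
(Du and Xu, 2026, Lemma 2). The error of a sample mean has fourth moment $O(m^{-2})$. Near the true values, the plug-in minimizer is unique by (2), is supported on $S$, and is Lipschitz in the estimates. It is bounded everywhere. In Euclidean norm, we therefore have
$$\mathbb E\|\hat w_\ell-w\|^4=O(4^{-\ell}),\qquad\mathbb P(\operatorname{supp}\hat w_\ell\ne S)=O(4^{-\ell}).\tag{11}$$

Let $\ell_0=\lfloor\log_2\sqrt n\rfloor$ and $\ell_1=\lfloor\log_2(n/K)\rfloor$. For $\ell_0\le\ell<\ell_1$, put $\pi_\ell=n^{1/4}2^{-3\ell/4}$. These numbers sum to $O(n^{-1/8})$, which is below one for large $n$. With probability $\pi_\ell$, compute
$$V=\hat w_{\ell_0}+(\hat w_{\ell+1}-\hat w_\ell)/\pi_\ell.$$
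With the remaining probability, compute $V=\hat w_{\ell_0}$. In all later rounds, draw arms from the Euclidean projection $\Pi V$ of $V$ onto the simplex.

Computing $V$ takes at most $n$ pulls. The expected number is at most $K(2^{\ell_0}+\sum_\ell\pi_\ell2^{\ell+1})=O(\sqrt n)$. Telescoping and (11) give
$$\mathbb EV=\mathbb E\hat w_{\ell_1}=w+O(n^{-1/2}),$$
$$\mathbb E\|V-w\|^4=O\Big(4^{-\ell_0}+\sum_\ell\pi_\ell^{-3}4^{-\ell}\Big)=O(n^{-1/2}).$$

We always have $\|\Pi V-V\|\le\|V-w\|$. Outside an event of probability $O(1/n)$, all the estimates are supported on $S$. In that case, $\Pi V=V$ unless $\|V-w\|>\min_{i\in S}w_i$, so $\|\Pi V-V\|=O(\|V-w\|^4)$. By Hölder's inequality, the exceptional event contributes $O(n^{-7/8})$ to $\mathbb E\|\Pi V-V\|$.

Thus $\mathbb E\Pi V=w+O(n^{-1/2})$, and $\mathbb ET(n)=nw+O(\sqrt n)$. Proposition 1 completes the proof of (a). ∎

#### A.6.2 Lower Bound

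The argument uses a kink in the quantile functional. Hirano and Porter (2012) show that kinks obstruct unbiased estimation. We need a quantitative version for adaptive sampling, together with a category argument that produces a fixed instance.

Take the instance of Section 5.2 with $h=1/6$, and let $\varphi$ be the density of arm $A$. Replace it by $\varphi(1+\xi)$, where $\int\varphi\xi=0$ and $\|\xi\|_\infty\le\delta$. After decreasing $\delta$, all these instances are regular, have the same $M,A,B,C$, and share one constant in (2).

Write $X_n(\xi)=W_n-\rho n$. For fixed $n$, this is continuous in $\xi$ under $L^1(\varphi)$ convergence. Indeed, the mean and quantile converge, and the law of the history converges in total variation.

**Step 1: from pointwise to locally uniform bounds.** Suppose, for a contradiction, that $\sup_nX_n(\xi)/r_n<\infty$ for every continuous admissible $\xi$. These functions form a complete metric space under the sup norm. It is covered by the closed sets
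$$\{\xi:\ X_n(\xi)\le kr_n\text{ for all }n\},\qquad k\ge1.$$
By Baire's theorem, one of them contains a ball $\|\xi-\xi_0\|_\infty<\delta'$. We may take $\|\xi_0\|_\infty+\delta'<\delta$.

The bound $X_n\le kr_n$ extends to measurable $\xi$ in this ball with $\int\varphi\xi=0$. To see this, approximate $\xi-\xi_0$ in $L^1(\varphi)$ by continuous functions with no larger sup norm, and subtract their vanishing means.

**Step 2: a kink inside the ball.** Let $f=\varphi(1+\xi_0)$, with $\tau$-quantile $u$. Define
$$f_0=f+\beta\,(\mathbf 1_{(u,u+1]}-\mathbf 1_{(u+1,u+2]}),\qquad\psi=\mathbf 1_{(u,\infty)}-(1-\tau),\qquad f_t=f_0(1+t\psi).$$
For a small fixed $\beta>0$ and all small $|t|$, these are densities in the ball.

The distribution function of $f_t$ at $u$ equals $\tau-t\tau(1-\tau)$. The density $f_0$ has left limit $f(u)$ and right limit $f(u)+\beta$ at $u$. As $t\downarrow0$, the corresponding quantiles therefore satisfy
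$$u(t)=u+\frac{t\tau(1-\tau)}{f(u)+\beta}+o(t),\qquad u(-t)=u-\frac{t\tau(1-\tau)}{f(u)}+o(t).$$
By (1), $w_C$ is an increasing affine function of the quantile of arm $A$. Hence, for some $c'>0$ and all small $t>0$,
$$w_C(t)+w_C(-t)-2w_C(0)\le-c't.\tag{12}$$

**Step 3: the policy cannot follow the kink.** Let $\mathbb E_t$ denote expectation under $f_t$, and put $\phi(t)=\mathbb E_tT_C(n)/n$. The likelihood ratio of the history against $t=0$ is $\mathcal R_t=\prod(1+t\psi(Y))$, where the product runs over the observed rewards of arm $A$. Since $|\psi|\le1$,
$$\mathcal R_t+\mathcal R_{-t}\ge2\sqrt{\mathcal R_t\mathcal R_{-t}}\ge2(1-t^2)^{T_A(n)}\ge2-2t^2T_A(n).$$
Multiplying by $T_C(n)/n\in[0,1]$ and taking expectations gives
$$\phi(t)+\phi(-t)-2\phi(0)\ge-2t^2\,\mathbb E_0T_A(n).\tag{13}$$

By Step 1 and (2), we have $\mathbb E_0T_A(n)=O(r_n)$ and $|\phi(t)-w_C(t)|=O(r_n/n)$, uniformly for small $|t|$. Comparing (12) with (13) yields
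$$c't\le O\big(r_n(t^2+1/n)\big).$$
At $t=n^{-1/2}$, this says $c'\le O(r_n/\sqrt n)\to0$, a contradiction. ∎
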